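# Hierarchical Clustering of Data Streams in Arbitrary Metrics: A Constant Ratio from One Distance per Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study hierarchical clustering of a data stream when each point must enter the tree as a new leaf and nothing placed earlier may move. Rajagopalan et al. (2021) approximate the MW Cost within a factor of 2 in $\ell_1$ and $\ell_2$, using algorithms whose output distribution does not depend on the arrival order. We ask whether a constant ratio is possible in an arbitrary metric space. It is, but only if order invariance is given up. We give a randomized algorithm with ratio 48 on every stream in every metric space. It evaluates one distance per arrival and keeps one data point in memory besides the tree. We also show that no insertion-only algorithm has ratio below 2, and that in the worst case order-invariant ones do no better than a random tree.

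## 1. Introduction

A hierarchical clustering (HC) arranges a dataset in a tree whose subtrees are clusters. When the data arrive as a stream and the tree is in use while it grows, it is valuable that an update leave all earlier relationships intact. We call an algorithm *insertion-only* if it handles each arrival by making it the sibling of an existing node.

Rajagopalan et al. (2021) showed that insertion-only algorithms can have strong worst-case guarantees. They analyze the Random Cut Tree (RCT) of Guha et al. (2016) in $\ell_1$ and the Uniform Radial Random Hyperplane algorithm (URRH) in $\ell_2$. Both algorithms cut space by random hyperplanes, and both are *order-invariant*: the law of the tree is the same for every arrival order. Many distances, such as edit, transportation and graph distances, have no useful hyperplanes and do not embed into $\ell_1$ with constant distortion. Can a good hierarchy still be grown one leaf at a time when the triangle inequality is all we have?

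**Contributions.** We answer this question affirmatively with the **Pivot Chain Tree (PCT)** algorithm. It compares each arrival with a single earlier point, the pivot, and replaces the pivot about once each time the stream doubles in length.

*Quality measures:* Our main objective is the MW Cost, introduced by Rajagopalan et al. (2021) as a dissimilarity version of the objective of Moseley & Wang (2017). We also consider the CKMM Revenue (Cohen-Addad et al., 2019). For general metric spaces we prove the following.

(i) PCT has *ratio 48* for the MW Cost, at all times and in every arrival order (Theorem 4.1). The same tree has this ratio for every concave increasing function of the distance that vanishes at zero. An insertion takes one distance evaluation and $O(\log n)$ amortized time.

(ii) In random order, one fixed pivot gives *ratio 6* (Theorem 4.6).

(iii) No insertion-only algorithm has ratio below 2 (Theorem 5.1).

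(iv) Insertion-only algorithms that are also order-invariant have unbounded ratio for the MW Cost and ratio at most $2/3$ for the CKMM Revenue (Theorem 5.2). Without order invariance, $2/3$ can be beaten (Corollary 4.5).

| Algorithm | Space | Insertion-only | Order-invariant | Ratio |
|---|---|---|---|---|
| RCT, URRH | $\ell_1$, $\ell_2$ | yes | yes | 2 |
| Online tree embedding | any | yes | no | $O(\log n\log\Delta)$ |
| **PCT** | any | yes | no | **48** |
| Remark 4.7 | any | no | yes | 6 |
| Every algorithm | any | yes | either | $\ge 2$ |
| Every algorithm | any | yes | yes | $\infty$ |

Table 1: Worst-case ratios for the MW Cost. The first two rows come from earlier work. $\Delta$ is the aspect ratio of the data.

**Related work.** The optimization view of HC goes back to Dasgupta (2016). In the batch setting, Azar & Vainstein (2023) give an approximation scheme for the CKMM Revenue in any metric.

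*Online HC.* PERCH (Kobren et al., 2017) and GRINCH (Monath et al., 2019) rearrange the tree as they go. The top-down algorithm of Menon et al. (2019) is insertion-only. The guarantees of all three assume well-separated data.

*Online embeddings.* A non-contracting online embedding into random ultrametrics yields an insertion-only hierarchy whose MW Cost ratio is at most the expected distortion. This gives $O(\log n\log\Delta)$ (Indyk et al., 2010), the best bound we can extract from earlier work when the points are revealed only through their distances. That distortion is nearly optimal (Bartal et al., 2020). Coester & Huang (2026) reach $O(\log^2 n)$ by letting existing clusters merge, which is not allowed here. Embedding arguments, like the analysis of RCT and URRH, compare each triplet of points with its own optimum. No such comparison can give a constant in general metrics (Remark 5.3), so we charge the error on one triplet to other triplets.

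*Pivots and scales.* Moving pivots are used for irrevocable flat clustering by Moseley et al. (2023) and Davies et al. (2026). The latter obtain a constant ratio for online correlation clustering with metric weights, and theirs is the closest result in spirit to ours. Choosing a random pivot and charging mistakes to triangles is an idea of Ailon et al. (2008). Randomly shifted geometric scales appear in Charikar et al. (2004) and in Dasgupta & Long (2005), who also derive a hierarchy from a spanning tree. To our knowledge, the parity rule of Section 3 and its analysis are new.

## 2. Preliminaries and basic notation

The input is a stream $x_1,x_2,\ldots$ in a metric space, possibly with repetitions. It is fixed independently of the algorithm's random choices, and its length is unknown. We identify items with their arrival times and write $d_{i,j}$ for the distance between $x_i$ and $x_j$.

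A hierarchy on $n$ items is a rooted binary tree $T$ with leaves $1,\ldots,n$. A *cluster* is the set of leaves below a node, and we identify it with that node. Let $|T_{i,j}|$ be the size of the smallest cluster containing $i$ and $j$. The MW Cost, to be minimized, and the CKMM Revenue, to be maximized, are

$$\mathrm{Cost}_D(T)=\sum_{i<j}d_{i,j}\,(n-|T_{i,j}|),\qquad \mathrm{Rev}_D(T)=\sum_{i<j}d_{i,j}\,|T_{i,j}| .$$

Their optima are $\mathrm{Opt}_{\mathrm{Cost}}$ and $\mathrm{Opt}_{\mathrm{Rev}}$. Ratios compare the expected value of the algorithm's tree with these offline optima.

We write $ij|k$ if some cluster contains $i$ and $j$ but not $k$. Every triplet has exactly one pair that is grouped in this way. Let $C_{i,j,k}$ be the distance between the two items of that pair, and let

$$m_{i,j,k}=\min\{d_{i,j},d_{i,k},d_{j,k}\},$$

which is zero when two indices coincide. Then

$$\mathrm{Cost}_D(T)=\sum_{i<j<k}C_{i,j,k},\qquad \mathrm{Opt}_{\mathrm{Cost}}\ \ge\ \mathrm{LB}:=\sum_{i<j<k}m_{i,j,k}.\tag{1}$$

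**Definition 2.1.** *An algorithm is* insertion-only *if it obtains each tree $T_t$ by making $t$ the sibling of a node of $T_{t-1}$, without knowledge of later items. It is* sequential *if, in addition, the law of its tree on a set of items does not depend on their order.*

The second notion is the sequential property of Rajagopalan et al. (2021). For an insertion-only algorithm, $C_{i,j,k}$ never changes once the three items have arrived.

## 3. Pivot-based hierarchical clustering

We describe a family of algorithms indexed by a set of arrival times, called *pivots*, which includes time 1. Join each item $t\ge2$ to the latest pivot $p<t$ by an edge of length $d_{p,t}$. The resulting spanning tree $G$ is the *skeleton*. The pivots form a path in it, and every other item is a leaf.

Draw $U$ uniformly from $[0,1)$, once and for all. The *level* of a length $r>0$ is $\ell(r)=\lfloor\log_3r+U\rfloor$, and $\ell(0)=-\infty$. Thus $\ell(3r)=\ell(r)+1$, and

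$$\mathbb P[\ell(r)\ne\ell(r')]=\min\{1,\log_3(r'/r)\}\qquad(0<r\le r').\tag{2}$$

For $\lambda\in\mathbb Z\cup\{-\infty\}$, a *$\lambda$-block* is a connected component of $G$ after all edges of level above $\lambda$ are deleted. For finite $\lambda$, two items of a $\lambda$-block are on the same *$\lambda$-side* if the path between them has an **even** number of edges of level $\lambda$. A $\lambda$-block therefore has one or two $\lambda$-sides, each a union of $(\lambda-1)$-blocks.

When item $t\ge2$ arrives and $p$ is the latest pivot, the algorithm:

1. computes $\lambda=\ell(d_{p,t})$ and finds the $\lambda$-block $Q$ of $p$ among the earlier items;
2. lets $K$ be the $\lambda$-side of $Q$ not containing $p$ if there is one, and $K=Q$ otherwise;
3. makes $t$ the sibling of $K$.

**Theorem 3.1.** *At all times, every block and every side is a cluster of the hierarchy. An insertion takes one distance evaluation and $O(\log n)$ amortized further operations. The only data point that must be stored is the latest pivot.*

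Proofs omitted from the main text are in the supplementary material.

**Example 3.2.** *Take three locations at mutual distance 1. Let $x_1$ be at the first, and let the rest of the stream alternate between the other two. Then $\mathrm{Opt}_{\mathrm{Cost}}=O(n^2)$. If 1 is the only pivot, items $2,\ldots,n$ are merged in arrival order, at cost $\Theta(n^3)$. So the pivot must move. But every move between the two busy locations starts a new $(-\infty)$-block, and blocks alone do not say which of these belong together. Parity does: two items that arrive after the second pivot are on the same $\ell(1)$-side exactly when they share a location.*

## 4. Pivot Chain Tree approximation

PCT is the algorithm of Section 3 with one pivot $p_h$ drawn uniformly from each window $W_h=\{2^h,\ldots,2^{h+1}-1\}$, $h\ge0$. These draws are independent of each other and of $U$.

**Theorem 4.1.** *Let $f:[0,\infty)\to[0,\infty)$ be concave and nondecreasing with $f(0)=0$. For every stream in every metric space and every time $k$,* PCT *satisfies*

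$$\mathbb E\sum_{i,j:\ i<j<k}f(C_{i,j,k})\ \le\ 48\sum_{i,j:\ i<j<k}f(m_{i,j,k}).$$

*In particular, $\mathbb E[\mathrm{Cost}_D(T_n)]\le48\,\mathrm{Opt}_{\mathrm{Cost}}$ for all $n$, and the same holds for the dissimilarities $f(d_{i,j})$.*

So each single insertion adds, in expectation, at most 48 times what it adds to LB. The algorithm does not use $f$. For example, one tree serves the kernel dissimilarities $1-e^{-d_{i,j}/b}$ for all bandwidths $b$.

The proof uses three lemmas. In the first two, the pivots are fixed arbitrarily and only $U$ is random. The first says that the parity rule is reliable when the relevant part of the skeleton stays near two points.

**Lemma 4.2.** *Let $H$ be the vertex set of the subtree of $G$ spanned by distinct items $a,b,c$. Let $y,z$ be items with $\rho=d_{y,z}>0$, and let $\varphi:H\to\{y,z\}$ satisfy $\varphi(a)=\varphi(b)\ne\varphi(c)$. Then*

$$\mathbb P_U[\text{not } ab|c]\le\frac{2\eta}{\rho},\qquad\text{where }\ \eta=\sum_{u\in H}\min\{d_{u,\varphi(u)},\rho\}.$$

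We call $y,z$ the *centers*. If $\varphi(u)$ is the center nearer to $u$, then $u$ contributes exactly $m_{u,y,z}$ to $\eta$. Hence a pivot that strays from both centers creates a term of LB, which can pay for the damage it does.

Fix $k$. For $i<k$, let $P_i$ be the set of vertices of the skeleton path from $i$ to $k$, including $i$ and excluding $k$. If $\pi(i)$ is the latest pivot that is at most $i$, then

$$P_i=\{i\}\cup\{\text{pivots }p:\ \pi(i)\le p<k\}.\tag{3}$$

**Lemma 4.3.** *For all $i<j<k$,*

$$\mathbb E_U[C_{i,j,k}]\ \le\ m_{i,j,k}+2\sum_{u\in P_i}\sum_{v\in P_j}m_{u,v,k}+\frac98\sum_{v\in P_j}m_{i,v,k}.$$

It remains to see that no triplet is charged too often. For $u<k$, let $N_u=|\{i<k:u\in P_i\}|$. A pivot $u$ lies on about $u$ paths, but $u$ is a pivot with probability only about $1/u$.

**Lemma 4.4.** *For* PCT *and distinct $u,v<k$, we have $\mathbb E[N_u]\le4$ and $\mathbb E[N_uN_v]\le19$.*

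*Proof of Theorem 4.1.* The function $f$ is subadditive and satisfies $f(ar)\le af(r)$ for $a\ge1$. By Jensen's inequality, Lemma 4.3 therefore remains true when $C$ and every term $m$ are replaced by $f(C)$ and $f(m)$. Sum this inequality over the pairs $i<j$ below $k$.

The double sum is symmetric in $i$ and $j$, and its terms with $u=v$ vanish. Its total is thus at most

$$\frac12\sum_{u,v}N_uN_v\,f(m_{u,v,k})=\sum_{u<v}N_uN_v\,f(m_{u,v,k}).$$

The total of the last sum is at most $\sum_{i,v}N_vf(m_{i,v,k})=\sum_{u<v}(N_u+N_v)f(m_{u,v,k})$. Now average over the pivots. By Lemma 4.4, each $f(m_{u,v,k})$ has coefficient at most $1+2\cdot19+\frac98\cdot8=48$. Summing over $k\le n$ and using (1) gives the final claim. □

A uniformly random binary tree has ratio $2/3$ for the CKMM Revenue. It can be grown by making each arrival the sibling of a uniformly random node (Rémy, 1985). We call this algorithm RANDOM.

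**Corollary 4.5.** *Running* PCT *with probability $2/143$, and* RANDOM *otherwise, is an insertion-only algorithm with ratio $96/143>0.671$ for the CKMM Revenue in every metric space.*

The pivot moves only to cope with the arrival order. Let PST (Pivot Star Tree) be the algorithm of Section 3 whose only pivot is the first item.

**Theorem 4.6.** *If $n$ items of a metric space arrive in uniformly random order,* PST *satisfies $\mathbb E[\mathrm{Cost}_D(T_n)]\le6\,\mathrm{LB}$.*

**Remark 4.7.** *Give the items independent uniform priorities, and maintain the tree that* PST *builds when it reads them in priority order. This is order-invariant and has ratio 6. The tree consists of one caterpillar per level, sorted by priority, hanging from a spine sorted by level. So the $t$-th arrival just adds a leaf unless it comes first in priority. That happens with probability $1/t$ and forces a rebuild.*

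## 5. Lower bounds

Both bounds hold even if the algorithm knows the underlying finite metric space and has unlimited computing power.

**Theorem 5.1.** *For every $\epsilon>0$ there is a finite metric space on which no randomized insertion-only algorithm has ratio $2-\epsilon$ for the MW Cost.*

The next theorem explains why PCT must depend on the arrival order. An *$\epsilon$-split input* consists of two groups of the same size $r\ge1/\epsilon$. Distances within a group are at most $\epsilon$, and distances between the groups equal 1. A triplet is *mixed* if it meets both groups. A mixed triplet is *correct* if the tree pairs its two items from the same group. RANDOM gets a third of the mixed triplets correct in expectation.

**Theorem 5.2.** *For every $\epsilon\in(0,1/3)$ there is a finite metric space in which every sequential algorithm has an $\epsilon$-split input where its expected fraction of correct mixed triplets is at most $1/3+\epsilon$. On this input its ratio is at least $1/(4\epsilon)$ for the MW Cost and at most $2/3+2\epsilon$ for the CKMM Revenue.*

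The space is built from an expander, the usual obstruction to embedding into $\ell_1$ (Linial et al., 1995). The statement is akin to the theorem of Angel et al. (2014) that a consistent random ordering of all finite metric spaces must be uniform.

**Remark 5.3.** *The proof also shows that every random hierarchy on this space, even one built offline, has a triplet with $m_{i,j,k}\le\epsilon$ and $\mathbb E[C_{i,j,k}]\ge2/3-\epsilon$. Some charging between triplets, as in Lemma 4.3, is therefore necessary.*

## 6. Conclusions and open questions

We considered three properties of a streaming HC algorithm: insertion-only updates, order invariance, and a constant MW Cost ratio in every metric. Any two can be had together, but not all three. Dropping order invariance leaves an algorithm that reads only $n-1$ distances in total.

The optimal insertion-only ratio lies between 2 and 48, and we have not determined it. In $\ell_1$ and $\ell_2$, RCT and URRH still have the better guarantee. We do not know whether a deterministic algorithm can have a constant ratio, or whether a constant ratio is possible for squared distances.

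## A. Supplementary material for Section 3

*Proof of Theorem 3.1.* We argue by induction on $t$. Making $t$ the sibling of a cluster $K$ has two effects. For each old cluster $R\supseteq K$, the set $R\cup\{t\}$ is a cluster. Each old cluster that does not strictly contain $K$ remains a cluster.

Adding $t$ to the skeleton changes no path between old items. So every new block or side is $\{t\}$, or an old one with $t$ added, or an old one unchanged. The ones that gain $t$ are the blocks of $p$ of level at least $\lambda$, the sides of $p$ of level above $\lambda$, and the $\lambda$-side of $Q$ opposite to $p$ if it exists. All of these contain $K$.

We must check that no unchanged block or side $R$ strictly contains $K$.

- If $R$ has level above $\lambda$, it is a union of $\lambda$-blocks and misses $p$, so it is disjoint from $Q$.
- If $R$ has level $\lambda$, it is disjoint from $Q$ or is the side of $p$. The side of $p$ is either disjoint from $K$ or equal to it.
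- If $R$ has level below $\lambda$, it lies in one $\lambda$-side, so it is contained in $K$ or disjoint from it.

This proves the invariant.

For the implementation, keep a balanced search tree keyed by level. At key $-\infty$ it stores the node of the pivot's $(-\infty)$-block. At each finite level where the pivot's block has two sides, it stores the node of that block. The children of this node are the two sides, and a flag records which one contains the pivot.

The block $Q$ is stored at the largest key that is at most $\lambda$, so one search finds $K$. If $\lambda$ was not a key, or if $\lambda=-\infty$, we store the new parent of $t$ at key $\lambda$. If $t$ is a pivot and $\lambda$ is finite, we also flip the flag at $\lambda$, delete all smaller keys, and store the leaf $t$ at $-\infty$. Each arrival creates at most two entries, so the amortized time is $O(\log n)$. □

## B. Supplementary material for Section 4

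Theorem 3.1 has two consequences for distinct items $a,b,c$.

**(Block rule.)** If some edge on the skeleton path from $a$ to $c$ has a higher level than every edge on the path from $a$ to $b$, then $ab|c$. Indeed, some block contains $a$ and $b$ but not $c$.

**(Parity rule.)** Suppose all edges on these two paths have level at most $\lambda\in\mathbb Z$. If the number of edges of level $\lambda$ is even from $a$ to $b$ and odd from $a$ to $c$, then $ab|c$. Indeed, the $\lambda$-side of $a$ contains $b$ but not $c$.

### B.1. Proof of Lemma 4.2

We may assume $\eta<\rho/2$, in which case $\eta=\sum_{u\in H}d_{u,\varphi(u)}$. Call an edge $uv$ of the spanned subtree *crossing* if $\varphi(u)\ne\varphi(v)$. By the triangle inequality, crossing edges have length in $[\rho-\eta,\rho+\eta]$, and the other edges have length at most $\eta$.

Suppose $\ell(\rho-\eta)=\ell(\rho+\eta)=\lambda$. Then all crossing edges have level $\lambda$. Since $3\eta<\rho+\eta$, all other edges have lower level. The path from $a$ to $b$ has an even number of crossing edges, and the path from $a$ to $c$ has an odd number. The parity rule gives $ab|c$.

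By (2), the supposition fails with probability at most $\log_3\frac{1+s}{1-s}$, where $s=\eta/\rho$. This function of $s$ is convex on $[0,\frac12]$, with values 0 and 1 at the endpoints. It is therefore at most $2s$. □

### B.2. Proof of Lemma 4.3

Write $c=m_{i,j,k}$ and $S=\sum_{u\in P_i}\sum_{v\in P_j}m_{u,v,k}$. By (3), $P_j\setminus\{j\}\subseteq P_i$. So the subtree spanned by $i,j,k$ has vertex set $H=P_i\cup\{j,k\}$.

**Case 1: $c<d_{j,k}$.** Here $c$ is the distance from $i$ to the nearer of $j$ and $k$. Apply Lemma 4.2 with centers $j,k$ and $\rho=d_{j,k}$, sending each vertex to its nearer center. Then $\eta=\sum_{u\in P_i}m_{u,j,k}\le S$. With probability at least $1-2S/\rho$, item $i$ is paired with its center and $C_{i,j,k}=c$. Always $C_{i,j,k}\le c+\rho$. Hence $\mathbb E_U[C_{i,j,k}]\le c+2S$.

**Case 2: $c=d_{j,k}$.** Let $D=d_{i,k}$, and let $F$ be the event that $jk|i$ fails. Since $d_{i,j}\le c+D$, we have $\mathbb E_U[C_{i,j,k}]\le c+D\,\mathbb P[F]$.

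Choose $w\in P_j$ farthest from $k$. Put $\rho=d_{w,k}$ and $g=m_{i,w,k}$, and note that $g\le S$. It suffices to prove

$$D\,\mathbb P[F]\le2S+\tfrac98\,g.\tag{4}$$

We may assume $D>0$. If $\rho=0$, all edges from $k$ to $j$ have length zero while some edge from $k$ to $i$ does not, and the block rule excludes $F$. So assume $\rho>0$.

**Case 2a: $D\ge2\rho$.** Call $u$ *remote* if $d_{u,k}\ge2\rho$. For remote $u$ and $v\in P_j$ we have $d_{u,v}\ge\rho\ge d_{v,k}$, so $m_{u,v,k}=d_{v,k}$. In particular $g=\rho$.

Let $\alpha>0$ be the length of the longest edge between $j$ and $k$. The triangle inequality through $k$ gives $\alpha\le\sum_{v\in P_j}d_{v,k}$. Thus each remote vertex of $P_i$ contributes at least $\alpha$ to $S$.

Walk from $i$ toward $k$ and stop at the first vertex that is not remote. Suppose the walk has $L\ge1$ edges, the longest of length $\beta>0$. It visits $L$ remote vertices of $P_i$, so

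$$L\alpha\le S,\qquad D\le2\rho+L\beta .$$

By the block rule, $F$ implies $\ell(\beta)\le\ell(\alpha)$. If $\beta>\alpha$, then (2) and the inequality $\ln y\le y/e$ give

$$\mathbb P[F]\le\max\Big\{0,\ \log_3\frac{3\alpha}{\beta}\Big\}\le\frac{3}{e\ln3}\cdot\frac\alpha\beta\le\frac98\cdot\frac\alpha\beta .$$

The final bound is trivial if $\beta\le\alpha$. Therefore

$$D\,\mathbb P[F]\le2\rho+\tfrac98L\alpha\le2g+\tfrac98S\le2S+\tfrac98g,$$

where the last step uses $g\le S$.

**Case 2b: $D<2\rho$.** If $g\ge D/2$, then $D\le2g\le2S$ and (4) holds.

Otherwise $g$ is smaller than both $D=d_{i,k}$ and $\rho=d_{w,k}$. Hence $g=d_{i,w}$, and $i$ is nearer to $w$ than to $k$. Also $w\ne j$, since $w=j$ would give $g=c=\rho$.

Apply Lemma 4.2 with centers $k,w$. Send $j$ to $k$, and send every other vertex to its nearer center. Then $\varphi(j)=\varphi(k)\ne\varphi(i)$, and

$$\eta\le c+\sum_{u\in P_i}m_{u,w,k}\le S .$$

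The second inequality holds because $c$ is the term $(u,v)=(i,j)$ of $S$, while the other terms have $v=w\ne j$. So $\mathbb P[F]\le\min\{1,2S/\rho\}$. Since $D\le\rho+g$, we get $D\,\mathbb P[F]\le2S+g$. □

### B.3. Proof of Lemma 4.4

Let $u\in W_h$. By (3), $N_u=1$ if $u$ is not a pivot. If $u=p_h$, then $u\in P_i$ only for $i<p_{h+1}$. Hence $N_u\le1+Z_u$, where $Z_u=p_{h+1}\mathbf 1[p_h=u]$. Since $\mathbb P[p_h=u]=2^{-h}$ and $\mathbb E[p_{h+1}]\le3\cdot2^h$, we have $\mathbb E[Z_u]\le3$.

Let $v>u$. If $v\in W_h$, then $Z_uZ_v=0$. Otherwise $Z_v$ is independent of $p_h$, and $Z_u\le2^{h+2}\mathbf 1[p_h=u]$. So $\mathbb E[Z_uZ_v]\le4\cdot3$ in both cases, and $\mathbb E[N_uN_v]\le1+3+3+12=19$. □

### B.4. Proofs of Corollary 4.5 and Theorem 4.6

*Proof of Corollary 4.5.* Let $A=n\sum_{i<j}d_{i,j}$, so that $\mathrm{Rev}_D=A-\mathrm{Cost}_D$. RANDOM groups each pair of a triplet with probability $1/3$, so its expected cost is at most $A/3$. With $q=2/143$, the mixture has expected revenue at least

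$$A-(1-q)\frac A3-48q\,\mathrm{Opt}_{\mathrm{Cost}}=\frac{96}{143}\,(A-\mathrm{Opt}_{\mathrm{Cost}})=\frac{96}{143}\,\mathrm{Opt}_{\mathrm{Rev}}.\qquad\square$$

*Proof of Theorem 4.6.* Label the items independently of their order, and condition on an order that starts with item $p$. Consider a triplet $\{a,b,c\}$ in which $\{a,b\}$ is a closest pair. It spans a subtree of the skeleton with vertex set $\{a,b,c,p\}$.

If $d_{b,c}=0$, the triplet costs nothing. Otherwise apply Lemma 4.2 with centers $b,c$. Send $a$ to $b$, and send the other vertices to their nearer centers. Then $\eta\le m_{a,b,c}+m_{p,b,c}$. Since $C_{a,b,c}\le m_{a,b,c}+d_{b,c}$ always,

$$\mathbb E_U[C_{a,b,c}]\le3m_{a,b,c}+2m_{p,b,c}.$$

Exchanging $a$ and $b$ and averaging gives $\mathbb E_U[C_{a,b,c}]\le3m_{a,b,c}+m_{p,a,c}+m_{p,b,c}$. Each pair lies in $n-2$ triplets, so

$$\mathbb E_U[\mathrm{Cost}_D]\le3\,\mathrm{LB}+(n-2)\sum_{u<v}m_{p,u,v}.$$

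For uniform $p$, the last sum has mean $3\,\mathrm{LB}/n$. □

## C. Supplementary material for Section 5

### C.1. Proof of Theorem 5.1

The space has points $y_1,\ldots,y_s$ and a point $z_\sigma$ for each $\sigma\in\{-1,1\}^s$. Set $d(y_i,z_\sigma)=2-\sigma_i$ and $d(z_\sigma,z_{-\sigma})=4$. All other distances between distinct points equal 2. Every triangle has sides $(2,2,2)$, $(1,1,2)$, $(1,2,3)$, $(2,3,3)$, $(2,2,4)$ or $(1,3,4)$, so this is a metric.

Choose $\sigma$ uniformly. Present $y_1,\ldots,y_s$, followed by $s^2$ copies each of $z_\sigma$ and $z_{-\sigma}$.

Offline, make each set of copies a cluster, and let the root put each $y_i$ with the copies at distance 1 from it. The $s^5$ triplets of type $(y_i,z_\sigma,z_{-\sigma})$ cost 1 each. There are $O(s^4)$ triplets containing at least two of the $y_i$, and all remaining triplets cost 0. Hence $\mathrm{Opt}_{\mathrm{Cost}}\le s^5+O(s^4)$.

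The algorithm's tree $T_s$ is independent of $\sigma$ and has $2s-1$ clusters. Let $Y$ be the maximum of $|\sum_{i\in R}\sigma_i|$ over these clusters $R$. The standard bound on a maximum of sub-Gaussian variables gives $\mathbb E[Y]\le\sqrt{2s\ln(4s)}$.

In the final tree, fix a copy $a$ of $z_\sigma$ and a copy $b$ of $z_{-\sigma}$. Consider the two children of their lowest common ancestor. Let $R_a$ be the set of $i\le s$ below the child containing $a$, and define $R_b$ likewise. Because the algorithm is insertion-only, each of these sets is empty or a cluster of $T_s$. Thus

$$\sum_{i\le s}C_{i,a,b}=\sum_{i\in R_a}(2-\sigma_i)+\sum_{i\in R_b}(2+\sigma_i)+4\,(s-|R_a|-|R_b|)\ \ge\ 2s-2Y .$$

Summing over the $s^4$ pairs $(a,b)$, the expected cost is at least $(2-o(1))s^5$. This bound holds for some fixed $\sigma$, and taking $s$ large finishes the proof. □

### C.2. Proof of Theorem 5.2

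We use the following result of Lubotzky et al. (1988). For infinitely many $r$ there are arbitrarily large simple $r$-regular graphs whose random-walk operator $M$ has norm at most $2/\sqrt r$ on functions of mean zero.

Take such a graph, with vertex set $V$ and uniform measure $\mu$. Put $d(x,y)=\min\{1,\frac\epsilon2\,\mathrm{dist}(x,y)\}$, where dist is the graph distance. Call two vertices $u,v$ *far* if $\mathrm{dist}(u,v)\ge2+2/\epsilon$. For $r\ge1/\epsilon$, the neighborhoods of two far vertices form an $\epsilon$-split input $X_{u,v}$.

Let $T$ be the algorithm's random tree on all of $V$. We may present any subset $X$ first without changing the law of $T$, and later insertions do not alter the tree induced on $X$. So the restriction of $T$ to $X$ has the law of the algorithm's output on $X$.

Write $x\sim_zy$ if $x$ and $y$ lie in the same subtree hanging off the path from the root of $T$ to the leaf $z$. For distinct points this means $xy|z$. For any three points, distinct or not, at most one of $x\sim_zy$, $x\sim_yz$ and $y\sim_xz$ holds. Hence $\mathbb P[x'\sim_zy']\le1/3$ for independent uniform $x',y',z$.

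Now draw $u$ and $v$ independently and uniformly. Let $x,y$ be independent uniform neighbors of $u$, and let $z$ be a uniform neighbor of $v$. Then $z$ is uniform and independent of $(x,y)$. For every $R\subseteq V$,

$$\mathbb P[x,y\in R]=\|M\mathbf 1_R\|^2_{L_2(\mu)}\le\mu(R)^2+\frac4r\,\mu(R).$$

Fix $T$ and $z$, sum this over the hanging subtrees $R$, and then average over $T$ and $z$. This gives

$$\mathbb P[x\sim_zy]\le\mathbb P[x'\sim_zy']+\frac4r\le\frac13+\frac4r .$$

The event that $x\ne y$ and $u,v$ are far has probability tending to $1-1/r$ as $|V|\to\infty$. Choose $r$ large, and then $V$ large. Conditioned on this event, $\mathbb P[xy|z]\le1/3+\epsilon$. This used no property of $T$, so it also proves Remark 5.3.

By the symmetry between $u$ and $v$, this conditional probability is the average, over far pairs, of the expected fraction of correct mixed triplets in $X_{u,v}$. Some far pair therefore gives the required input.

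That input has $r^2(r-1)$ mixed triplets and at most a third as many others. Each incorrect mixed triplet costs 1, while a tree whose root separates the groups pays at most $\epsilon$ on every triplet. The MW Cost ratio is thus at least $(2/3-\epsilon)/(4\epsilon/3)\ge1/(4\epsilon)$.

The same tree has CKMM Revenue at least $2r^3$. Since $n\sum_{i<j}d_{i,j}\le2r^3(1+\epsilon)$ and $r-1\ge(1-\epsilon)r$, the algorithm's expected revenue is at most

$$2r^3(1+\epsilon)-\left(\tfrac23-\epsilon\right)(1-\epsilon)\,r^3\le\left(\tfrac23+2\epsilon\right)2r^3 .\qquad\square$$
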